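# Information-Spectrum Rate Functions of Bounded Stationary Sources with Superexponential Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han attached to a general source a pair $\underline H,\overline H$ of lower and upper information-spectrum (IS) rate functions. We determine all pairs that occur for arithmetic means of stationary $[0,1]$-valued processes with mean $p\in(0,1)$ whose strong mixing coefficients decay faster than exponentially. Apart from the obvious restrictions, the only constraints are convexity of $\overline H$ and
$$\underline H(tR+(1-t)R')\le t\underline H(R)+(1-t)\overline H(R').$$
This follows from a realization theorem. Every nonempty compact connected family of convex functions lying between $p\theta$ and $\max(\theta,0)$ is the set of limit points of the normalized cumulant generating functions of a stationary binary process. The process can be chosen with $\beta(n)\le e^{-nw(n)}$, for any nondecreasing unbounded $w\ge1$ with $\sum 1/(nw(n))=\infty$, and the divergence is necessary. In this class Han's $\sigma$-convergence hypothesis can be removed from his inverse formula, but not from his large deviation formula.

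## 1 Introduction

The purpose of this paper is to find out how far the IS theory of large deviations can be improved for sources whose memory is very weak.

Han [1] describes a general source by two rate functions $\underline H\le\overline H$ and two limiting cumulant generating functions $\underline\varphi\le\overline\varphi$. His formulas for $\underline H$ need only tightness. Those for $\overline H$ need a further hypothesis, called $\sigma$-convergence. His examples of irregular behavior are nonergodic or nonstationary. One may therefore hope that, for means of a bounded, stationary and quickly mixing process, the two rate functions coincide, or at least that $\sigma$-convergence becomes unnecessary.

The closest earlier study is that of Bryc and Dembo [2]. They proved the large deviation principle (LDP) when $\alpha(n)\le\exp(-n(\log n)^{1+\delta})$ for some $\delta>0$, and gave exponentially mixing Markov chains for which it fails. Other mixing counterexamples are due to Orey and Pelikan [3] and to Bryc and Smolenski [4]. These examples show that the LDP can fail, but do not say which rate functions can occur. For general sources, the case $\underline H=\overline H$ was recently studied by Borovkov [5]. Related inverse problems, with no mixing rate imposed, have been solved for multifractal spectra [6] and pressure functions [7].

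Here we solve the inverse problem for bounded stationary processes with superexponential strong mixing. Every behavior possible in this class already occurs on a two-letter alphabet, at a rate as fast as $\beta(n)\le\exp(-n\log n\log\log n)$.

In Section 2 we express Han's four functions through the set of limit points of the cumulant generating functions. We then state the main result, Theorem 2.2, which says that this set can be prescribed.

In Section 3 we give examples. Two such sources can share all four functions while their lower exponents on the same closed set are $0$ and $-\infty$.

In Section 4 we note that the mixing rate is optimal, and pass to vector sources.

In Section 5 we characterize the possible pairs $(\underline H,\overline H)$ and $(\underline\varphi,\overline\varphi)$.

Section 6 contains the construction.

## 2 A General Formula for Rapidly Mixing Sources

Throughout, $0<p<1$, and $\mathbf X=(X_i)_{i\in\mathbb Z}$ is a strictly stationary process with values in $[0,1]$ and mean $p$. Put $S_n=X_1+\dots+X_n$ and $Z_n=S_n/n$. We write $f^*$ for the Fenchel–Legendre transform of $f$, and $\theta^+=\max(\theta,0)$.

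**Definition 2.1** (Han [1]).
$$\underline H(R)=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac1n\log\frac1{\Pr\{|Z_n-R|<\varepsilon\}},\qquad
\overline H(R)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac1n\log\frac1{\Pr\{|Z_n-R|<\varepsilon\}},$$
$$\varphi_n(\theta)=\frac1n\log \mathrm E\,e^{\theta S_n},\qquad \underline\varphi=\liminf_n\varphi_n,\qquad\overline\varphi=\limsup_n\varphi_n .$$

Han's tightness conditions hold here because $Z_n$ is bounded. Roughly, $\sigma$-convergence asks that the upper limits defining $\overline H(R)$ be nearly attained along a subsequence common to all $R$. Under that hypothesis, Theorem 2.2, Remark 5.3 and Theorem 5.5 of [1] assert, respectively,
$$\liminf_{n\to\infty}\frac1n\log\Pr\{Z_n\in\Gamma\}\le-\inf_{R\in\overline\Gamma}\overline H(R),\tag{2.1}$$
$$\underline\varphi=\overline H^{\,*},\tag{2.2}$$
$$\overline H^{\,**}=\underline\varphi^{\,*}.\tag{2.3}$$

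**Definition 2.2** (Mixing). Let $\alpha(n)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(X_i:i\le0)$ and $B\in\sigma(X_i:i\ge n)$. Let $\beta(n)\ge\alpha(n)$ be the total variation distance between the joint law of these two half-sequences and the product of their laws. We call $\mathbf X$ *rapidly mixing* if $n^{-1}\log\alpha(n)\to-\infty$. A function $w:\mathbb N\to[1,\infty)$ is *slow* if it is nondecreasing, unbounded, and
$$\sum_n\frac1{nw(n)}=\infty .$$

**Definition 2.3** (Limit set). Let $\mathcal C_p$ be the set of convex functions $\varphi$ on $\mathbb R$ with $p\theta\le\varphi(\theta)\le\theta^+$, under locally uniform convergence. Each $\varphi_n$ belongs to $\mathcal C_p$. Denote by $\mathcal K(\mathbf X)$ the set of limit points of $(\varphi_n)$.

The members of $\mathcal C_p$ are 1-Lipschitz, so $\mathcal C_p$ is compact and metrizable. Their conjugates are exactly the closed convex functions $I\ge0$ with $I(p)=0$ and $I=\infty$ outside $[0,1]$. For a proper closed convex $I$, Fenchel duality gives
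$$\min_x\{I(x)+M|x-R|\}=\max_{|\theta|\le M}\{\theta R-I^*(\theta)\}\tag{2.4}$$
whenever $I$ has bounded domain.

**Theorem 2.1.** *Let $\mathbf X$ be rapidly mixing and $\mathcal K=\mathcal K(\mathbf X)$.*

1) *$\mathcal K$ is nonempty, compact and connected.*

2) *Along any subsequence on which $\varphi_n\to\varphi$, the means $Z_n$ satisfy the full LDP with rate function $\varphi^*$.*

3) *Pointwise,*
$$\underline\varphi=\min_{\varphi\in\mathcal K}\varphi,\qquad\overline\varphi=\max_{\varphi\in\mathcal K}\varphi,\qquad\underline H=\min_{\varphi\in\mathcal K}\varphi^*,\qquad\overline H=\sup_{\varphi\in\mathcal K}\varphi^*=\underline\varphi^{\,*}.\tag{2.5}$$

*Proof.* 1) We have $|\varphi_{n+1}(\theta)-\varphi_n(\theta)|\le2|\theta|/n$. In a compact metric space, a sequence whose consecutive distances tend to zero has a connected limit set.

2) The upper bound is the Gärtner–Ellis upper bound [8, Theorem 2.3.6(a)]. The lower bound is a blocking argument of the usual kind.

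Choose $d=d(n)=o(n)$ with $n^{-1}\log\alpha(d)\to-\infty$. Fix $M\in\mathbb N$ and put $l=\lfloor n/M\rfloor-d$. Let $Y_1,\dots,Y_M$ be the sums over $M$ intervals of length $l$ in $[1,n]$, separated by gaps of length $d$. Then $S_n-\sum Y_i=o(n)$ uniformly, and for functions $0\le f_i\le1$,
$$\Big|\mathrm E\prod_i f_i(Y_i)-\prod_i\mathrm Ef_i(Y_i)\Big|\le M\alpha(d).\tag{2.6}$$
Taking $f_i(y)=e^{\theta y-|\theta|l}$ shows that $\varphi_l\to\varphi$ along the subsequence.

Set $f(s/l)=-l^{-1}\log\Pr\{\lfloor Y_1\rfloor=s\}$ for $s=0,\dots,l$, and $f=\infty$ elsewhere. Then $|f^*(\theta)-\varphi_l(\theta)|\le(|\theta|+\log(l+1))/l$. Let $\varphi^*(R)<\infty$. By (2.4) there is $x$ with
$$f^{**}(x)+M|x-R|\le\varphi^*(R)+o(1).$$
Write $x=\lambda x_1+(1-\lambda)x_2$ and $f^{**}(x)=\lambda f(x_1)+(1-\lambda)f(x_2)$, where $0\le\lambda\le1$ and $f(x_1)\le f(x_2)<\infty$.

Require $\lfloor Y_i\rfloor=lx_1$ for $\lceil\lambda M\rceil$ indices and $\lfloor Y_i\rfloor=lx_2$ for the rest. By (2.6), this event has probability at least $e^{-n(\varphi^*(R)+o(1))}$. On it, $|Z_n-R|\le(\varphi^*(R)+1)/M+o(1)$. Since $M$ is arbitrary, the lower bound follows.

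3) The first two formulas are immediate. Let $\Phi$ be an open interval around $R$. By 2), along a subsequence with $\varphi_n\to\varphi$, all limit points of $-n^{-1}\log\Pr\{Z_n\in\Phi\}$ lie between $\inf_{\overline\Phi}\varphi^*$ and $\inf_\Phi\varphi^*$. Take the infimum or supremum over $\varphi\in\mathcal K$, and shrink $\Phi$ to $R$. The formulas for $\underline H$ and $\overline H$ follow, because $(\varphi,R)\mapsto\varphi^*(R)$ is lower semicontinuous and $\mathcal K$ is compact. Finally, $\sup\varphi^*=(\min\varphi)^*$. $\square$

**Remark 2.1.** Thus (2.3) holds for rapidly mixing sources without $\sigma$-convergence, and the convex hull on its left side is superfluous.

The main result is that 1) is the only restriction on the limit set.

**Theorem 2.2** (Realization theorem). *Let $w$ be slow, and let $\mathcal K\subset\mathcal C_p$ be nonempty, compact and connected. There is a stationary $\{0,1\}$-valued process $\mathbf X$ with mean $p$ such that*
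$$\mathcal K(\mathbf X)=\mathcal K\qquad\text{and}\qquad\beta(n)\le e^{-nw(n)}\quad(\forall n\ge1).$$

The proof is given in Section 6. Taking $\mathcal K$ to be a single point, and using uniqueness of rate functions for the converse, we obtain:

**Corollary 2.1** (Full LDP). *A lower semicontinuous $I\ge0$ is the rate function of a full LDP for some rapidly mixing $\mathbf X$ if and only if $I$ is convex, $I(p)=0$, and $I=\infty$ outside $[0,1]$. For any slow $w$, the process may be taken binary with $\beta(n)\le e^{-nw(n)}$.*

## 3 Examples

Let $p=1/2$ and fix a slow $w$.

*A. The four functions do not determine the lower exponent.*

Let $\mathbf X_1$ and $\mathbf X_2$ realize
$$\mathcal K_1=\{s\theta+\theta^+/2:\ 0\le s\le1/2\},\qquad\mathcal K_2=\mathcal C_{1/2}.$$
The conjugate of $s\theta+\theta^+/2$ is zero on $[s,s+1/2]$ and infinite elsewhere. By (2.5), both sources have
$$\underline\varphi(\theta)=\theta/2,\qquad\overline\varphi(\theta)=\theta^+,\qquad\underline H=0\text{ on }[0,1],\qquad\overline H(R)=\infty\text{ for }R\ne1/2 .$$
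Let $\Gamma=\{R:|R-1/2|\ge1/5\}$. Its interior meets every interval $[s,s+1/2]$. On the other hand, $\mathcal K_2$ contains the function $\theta/2$. Theorem 2.1 therefore gives
$$\lim_n\frac1n\log\Pr\{Z_n\in\Gamma\}=0\ \text{ for }\mathbf X_1,\qquad\liminf_n\frac1n\log\Pr\{Z_n\in\Gamma\}=-\infty\ \text{ for }\mathbf X_2 .$$
For $\mathbf X_1$, inequality (2.1) would read $0\le-\infty$. Moreover, no other formula in these four functions can determine the lower exponent.

*B. A nonconvex lower cumulant generating function.*

Let $\mathcal K$ be the segment joining $\theta/2+\theta^+/4$ to $\theta/2+(\theta-1)^+/2$. Then $\underline\varphi$ is the minimum of these two functions. Its slope drops from $1$ to $3/4$ at $\theta=2$. Hence it is not a conjugate function, and (2.2) fails.

## 4 Note on Generalizations

The divergence of the series in Theorem 2.2 is necessary. The following is essentially the approximate subadditivity argument of [2], included for completeness.

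**Theorem 4.1.** *If $w\ge1$ is nondecreasing, $\sum1/(nw(n))<\infty$ and $\alpha(n)\le e^{-nw(n)}$, then $\mathcal K(\mathbf X)$ is a single point.*

*Proof.* Fix $\theta\ne0$ and put $a_n=n\varphi_n(\theta)$. For $N=n+n'$, let $d(N)$ be the least $d\ge1$ with $dw(d)\ge2|\theta|N$. Moving the last $n'$ summands of $S_N$ to the right by $d(N)$ places changes the sum by at most $d(N)$. As in (2.6), we get
$$a_{n+n'}\le a_n+a_{n'}+\Delta(n+n'),\qquad\Delta(N)=|\theta|d(N)+\log2 .$$
The function $\Delta$ is nondecreasing, and $\sum\Delta(N)/N^2<\infty$ because
$$\sum_N\frac{d(N)-1}{N^2}=\sum_{d\ge1}\ \sum_{N>dw(d)/(2|\theta|)}\frac1{N^2}\le\sum_{d\geq 1}\frac{4|\theta|}{dw(d)} .$$
Hammersley's theorem [9] says that under these conditions $a_n/n$ converges. $\square$

**Theorem 4.2.** *Theorems 2.1 and 2.2 hold with $[0,1]^q$ and $\{0,1\}^q$ in place of $[0,1]$ and $\{0,1\}$. Here $p\in(0,1)^q$, and $\mathcal C_p$ consists of the convex $\varphi$ with $\langle\theta,p\rangle\le\varphi(\theta)\le\sum_i\theta_i^+$.*

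The changes needed in the proofs are listed in Section 6.6.

## 5 Cumulant Generating Functions and Pairs of Rate Functions

**Definition 5.1.** Functions $L\le U$ from $\mathbb R$ to $(-\infty,\infty]$ form a *convex pair* if both are lower semicontinuous, $U$ is convex, and
$$L(tx+(1-t)x')\le tL(x)+(1-t)U(x')\qquad(x,x'\in\mathbb R,\ 0<t<1).\tag{5.1}$$

**Theorem 5.1** (Characterization).

1) *$(L,U)$ equals $(\underline H,\overline H)$ for some rapidly mixing $\mathbf X$ if and only if it is a convex pair with $L\ge0$, $U(p)=0$, and $L=\infty$ outside $[0,1]$.*

2) *$(L,U)$ equals $(\underline\varphi,\overline\varphi)$ for some rapidly mixing $\mathbf X$ if and only if it is a convex pair with $p\theta\le L(\theta)\le U(\theta)\le\theta^+$.*

*In both cases, for any slow $w$, the process may be taken binary with $\beta(n)\le e^{-nw(n)}$.*

*Proof.* a) *Necessity.* By (2.5), in both cases $L$ is the pointwise minimum and $U$ the supremum of a family of convex functions. Both are lower semicontinuous, by compactness of $\mathcal K$. Convexity of a member that attains $L(x)$ gives (5.1). The other conditions come from $\mathcal K\subset\mathcal C_p$.

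b) *Sufficiency.* Let $L(x)<\infty$. By (5.1), the closed convex hull of the epigraph of $U$ and the ray $\{x\}\times[L(x),\infty)$ lies in the epigraph of $L$. So some closed convex function between $L$ and $U$ equals $L$ at $x$. Thus $L$ and $U$ are the minimum and the maximum of the closed convex functions between them.

For 2), apply Theorem 2.2 to the compact convex set $\{\varphi\in\mathcal C_p:L\le\varphi\le U\}$.

For 1), let $\mathcal K=\{\varphi\in\mathcal C_p:L\le\varphi^*\le U\}$. The condition $\varphi^*\le U$ means $\varphi\ge U^*$. By (2.4) and lower semicontinuity of $L$, the condition $\varphi^*\ge L$ means
$$\max_{|\theta|\le M}\{\theta R-\varphi(\theta)\}\ge\inf_x\{L(x)+M|x-R|\}\qquad(\forall M,R).$$
Hence $\mathcal K$ is closed. The path $\max(U^*,\varphi-s)$, $0\le s\le\infty$, joins any $\varphi\in\mathcal K$ to $U^*$ within $\mathcal K$. So $\mathcal K$ is connected, and Theorem 2.2 applies. $\square$

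**Remark 5.1.** If $U=\infty$ off $p$, then (5.1) says only that $L(R)/|R-p|$ is nondecreasing as $R$ moves away from $p$. So $\underline H$ may be nonconvex and may have jumps. In contrast, $\overline H$ is always of Cramér–Gärtner–Ellis type in this class.

## 6 Proofs

We prove Theorem 2.2. The process is built from a Bernoulli sequence by reweighting long blocks all of whose cells carry rare words. A signed correction makes each reweighting vanish when one cell is erased. A gap therefore hides every block with short cells. Blocks with longer cells are triggered so rarely that they respect the mixing bound. Each scale moves the rate function only slightly, but the moves add up because $w$ is slow.

Several ideas have precedents. Dependence that is invisible in marginals appears in [10], and algebraically defined finitely dependent processes appear in [11]. The induction in Lemma 6.3 is of the type used for the Lovász local lemma [12]. Gaps accumulated over many scales are used for upper bounds in [13].

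### 6.1 Random partitions

A *hierarchy* is a sequence $\tau=(\mathcal P_j)_{j\ge0}$ of partitions of $\mathbb Z$ into intervals, each refining the next. We require that $\mathcal P_0$ consist of single sites and that the members of $\mathcal P_j$ have lengths in $[2^j,4\cdot2^j]$. The *cuts* of $\mathcal P_j$ are the half-integers separating its members.

**Lemma 6.1.** *There is a random hierarchy with translation-invariant law such that, for each $v\in\mathbb Z$, the families*
$$(\text{cuts of }\mathcal P_j\text{ left of }v-32\cdot2^j)_{j\ge0}\quad\text{and}\quad(\text{cuts of }\mathcal P_j\text{ right of }v+32\cdot2^j)_{j\ge0}$$
*are independent.*

*Proof.* Holroyd and Liggett [14] constructed a stationary $\{1,2,3,4\}$-valued sequence in which neighbors always differ and sets of indices at distance greater than one are independent.

Given $\mathcal P_j$, color its successive cuts by a fresh copy of this sequence. The local maxima of the colors divide $\mathcal P_j$ into groups of two to six intervals. Split each group from left to right, closing a piece as soon as its length reaches $2^{j+1}$. Join any shorter remainder to the last piece. The pieces have lengths in $[2^{j+1},4\cdot2^{j+1}]$ and form $\mathcal P_{j+1}$. Stationarity of the coloring gives translation invariance.

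Whether a point is a cut of $\mathcal P_{j+1}$ is determined by the colored cuts of $\mathcal P_j$ within distance $28\cdot2^j$. Consider the colors to the left of $v-32\cdot2^j$ and to the right of $v+32\cdot2^j$, each listed outward. Given $\mathcal P_0,\dots,\mathcal P_j$, these two sequences are independent, and their laws do not depend on the partitions. The asserted independence follows by induction on $j$. $\square$

### 6.2 Measures attached to families of blocks

Fix a hierarchy. We shall choose *levels* $k=1,2,\dots$, with numbers $g_k=2^{j_k}$, $m_k\in\mathbb N$ and $\Lambda_k$ that do not depend on it. The members of $\mathcal P_{j_k}$ are *$k$-cells*. Every union of $m_k$ consecutive $k$-cells is a *$k$-block*, and these are *its cells*. Each site lies in exactly $m_k$ such blocks. Cells of different levels are regarded as distinct, and they form a forest under inclusion.

Each $k$-cell $C$ has a set $A_C\subset\{0,1\}^C$ of *rare* words. Each $k$-block $B$ has a real function $u_B$ on $\{0,1\}^B$. Both are obtained by a translation-invariant rule from the restriction of $\mathcal P_0,\dots,\mathcal P_{j_k}$ to $C$, respectively $B$. We shall maintain the following conditions, with $\mu_C$ defined below.

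- **(L1)** $j_1<j_2<\cdots$, $\ 100\le m_1\le m_2\le\cdots$, $\ \Lambda_1\ge1$, $\ \Lambda_{k+1}\ge2\Lambda_k$, and $m_k\le e^{\Lambda_k}$.
- **(L2)** For a $k$-block $B$, $|u_B|\le\Lambda_k/m_k$, and $u_B=0$ unless every cell of $B$ carries a rare word.
- **(L3)** For a $k$-cell $C$, $\mu_C(A_C)\le e^{-40\Lambda_k}$.
- **(L4)** $m_k\Lambda_k\ge128g_k\,w(128g_k)$.

Let $\mathcal B$ be a finite family of blocks of levels at most $K$, lying in a finite union $T$ of $K$-cells. Let $x\in\{0,1\}^T$. Give each cell $C\subset T$ of level at most $K$ a *state* $(y_C,\sigma_C)\in\{0,1\}^C\times\{0,1\}$. Its *input* $z_C$ is the restriction to $C$ of its parent's word, or of $x$ if $C$ has level $K$. Put
$$\kappa_C(z;y,\sigma)=\mathbf 1\{y=z,\ \sigma=1\}+(-1)^\sigma\mu_C(z)\mathbf 1\{y\in A_C\}.\tag{6.1}$$
Let $U_B=u_B((y_C)_C)\prod_C\sigma_C$, where $C$ runs over the cells of $B$. With $\pi$ denoting the Bernoulli($p$) probability of a word, define
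$$\mu^{\mathcal B}(x)=\sum_{\text{states}}\ \prod_C\kappa_C(z_C;y_C,\sigma_C)\prod_{C\text{ of level }1}\pi(y_C)\ \exp\sum_{B\in\mathcal B}U_B .\tag{6.2}$$
For $K=0$ this means $\pi(x)$.

For a finite interval $V$, let $\mu_V$ be the marginal on $V$ of $\mu^{\mathcal B}$, where $\mathcal B$ consists of all blocks contained in $V$. Define $\mu_{k,V}$ likewise, using only levels at most $k$. A $k$-cell contains only blocks of lower level, so the use of $\mu_C$ in (6.1) is recursive and not circular.

If $\mu_C$ has total mass one, then
$$\sum_\sigma\kappa_C(z;y,\sigma)=\mathbf 1\{y=z\},\tag{6.3}$$
$$\sum_z\kappa_C(z;y,\sigma)=\mathbf 1\{\sigma=1,\ y\notin A_C\}+\mathbf 1\{\sigma=0,\ y\in A_C\}.\tag{6.4}$$
By (6.3), a cell that is not a cell of any block of $\mathcal B$ simply copies its input. Hence increasing $K$ changes nothing, and sites outside the blocks are independent Bernoulli variables. Also, $\mu^{\mathcal B}$ factorizes across any half-integer that no block straddles.

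**Lemma 6.2.**

a) *Suppose that a $k$-cell $C$ meets no block of $\mathcal B$ of level above $k$. Then deleting from $\mathcal B$ a $k$-block containing $C$ leaves the marginal off $C$ unchanged.*

b) *Let $V$ be a set of sites such that each block of $\mathcal B$ either lies in $V$ or has a cell disjoint from $V$. Then deleting all blocks of the second kind leaves the marginal on $V$ unchanged.*

*In particular, $\mu^{\mathcal B}$ has total mass one, and its one-site marginals are Bernoulli($p$).*

*Proof.* By induction on $K$, the measures $\mu_C$ in (6.1) have mass one.

a) The ancestors of $C$ copy their inputs, so $x_C$ occurs only in $\kappa_C$. Sum over $x_C$. By (6.4), every remaining term has $\sigma_C=0$ or $y_C\notin A_C$. In either case $U_B=0$ for each $k$-block $B\supset C$.

b) Delete these blocks in decreasing order of level. The remaining higher blocks lie in $V$, so a) applies each time. For the last assertion, take $V$ empty or a single site. $\square$

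### 6.3 Positivity and the effect of one block

Fix $x$. Let $\mathcal S$ be a set of cells containing all descendants of its members, and prescribe the states of the other cells arbitrarily. Let $\Xi$ be the sum (6.2) taken only over the states of cells in $\mathcal S$, with the factors $\kappa_C$ for $C\notin\mathcal S$ omitted. Call $\Xi$ *admissible* if every block contained in a member of $\mathcal S$ belongs to $\mathcal B$.

A maximal member $C$ of $\mathcal S$ has a prescribed input $z$. Write $\Xi(y,\sigma)$ for the sum obtained by removing $C$ from $\mathcal S$ and prescribing its state to be $(y,\sigma)$. To *freeze* $C$ is to pass from $\Xi$ to $\Xi(z,1)$.

**Lemma 6.3.** *Assume (L1)–(L3) up to level $K$. Every admissible $\Xi$ is positive and has the following properties.*

a) *For a maximal $k$-cell $C\in\mathcal S$, $\ \mu_C(z)\,\Xi(y,\sigma)\le e^{16\Lambda_k}\mu_C(y)\,\Xi(z,1)$.*

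b) *Freezing such a cell changes $\log\Xi$ by at most $e^{-4\Lambda_k}$.*

c) *Deleting a $k$-block contained in no member of $\mathcal S$ changes $\log\Xi$ by at most $2\Lambda_k/m_k$.*

*Proof.* By induction on $K$, all the $\mu_C$ involved are positive. We now use induction on $|\mathcal S|$. The case $\mathcal S=\emptyset$ is clear.

a) Consider the blocks of level $l\le k$ that meet $C$ without being contained in it. There are at most $2m_l$ of level $l$. Since $C$ is maximal, none is contained in a member of $\mathcal S$. By c) for $\mathcal S\setminus\{C\}$, deleting them changes $\log\Xi(y,\sigma)$ by at most $4\sum_{l\le k}\Lambda_l\le8\Lambda_k$.

After this deletion, the sum over the descendants of $C$ splits off. By admissibility it equals $\mu_C(y)$. The remaining factor is positive and does not depend on $(y,\sigma)$. This proves a).

b) By (6.1),
$$\Xi=\Xi(z,1)+\mu_C(z)\sum_{y\in A_C}\big(\Xi(y,0)-\Xi(y,1)\big).$$
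So a) and (L3) give $|\Xi/\Xi(z,1)-1|\le e^{-24\Lambda_k}$. This proves positivity and b).

c) For the block $B$ in question, let $\mathcal N$ consist of those cells of $B$, and those ancestors of its cells, that belong to $\mathcal S$. There are at most $m_k$ of each level $l\ge k$. Writing $\Lambda_C$ for $\Lambda_l$ when $C$ is an $l$-cell, we have by (L1)
$$\sum_{C\in\mathcal N}e^{-4\Lambda_C}\le2m_ke^{-4\Lambda_k}\le\frac1{3m_k}.\tag{6.5}$$
Freeze these cells from the top down, both in the sum with $B$ and in the sum without it. The resulting sums differ by the constant factor $e^{U_B}$. Now b), (L2) and (6.5) give c). $\square$

Call $\mathcal B$ *closed* if it contains every block that is contained in a cell of one of its blocks. For such a family, let $\mathcal S$ consist of the cells of its blocks and their descendants, and give each other cell the state $(x_C,1)$. By (6.3), $\mu^{\mathcal B}(x)$ equals this admissible sum. Thus $\mu^{\mathcal B}$ is a probability measure. This applies in particular to $\mu_V$ and $\mu_{k,V}$.

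**Lemma 6.4.** *Assume (L1)–(L3). Let $B\in\mathcal B$ be a $k$-block, and suppose that $\mathcal B$ and $\mathcal B'=\mathcal B\setminus\{B\}$ are closed. Then*
$$\|\mu^{\mathcal B}-\mu^{\mathcal B'}\|_1\le e^{-9m_k\Lambda_k}.$$

*Proof.* Take $\mathcal S$ as just described for $\mathcal B$, and $\mathcal N$ as in (6.5). The difference at $x$ is the admissible sum for $\mathcal B'$ with the extra factor $e^{U_B}-1$.

For each $C\in\mathcal N$, split $\kappa_C$ into its two terms, and let $\mathcal E$ be the set of cells at which the second is chosen. Fix the states on $\mathcal N$ and apply Lemma 6.3 a), b) from the top down. The corresponding term has absolute value at most
$$e^{1/3}\,|e^{U_B}-1|\ \mu^{\mathcal B'}(x)\prod_{C\in\mathcal E}e^{16\Lambda_C}\mu_C(y_C)\mathbf 1\{y_C\in A_C\}.$$

Now let $x\sim\mu^{\mathcal B'}$ and $y_C\sim\mu_C$ $(C\in\mathcal E)$ be independent. Each cell $D$ of $B$ inherits its word from the lowest member of $\mathcal E$ containing it, or from $x$ if there is none. Let $E_1$ be the event that all $y_C$, $C\in\mathcal E$, are rare. Let $E_2$ be the event that all the inherited words are rare. Summing, we obtain
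$$\|\mu^{\mathcal B}-\mu^{\mathcal B'}\|_1\le e^{1/3+\Lambda_k}\sum_{\mathcal E\subset\mathcal N}\Pr(E_1\cap E_2)\prod_{C\in\mathcal E}2e^{16\Lambda_C}.$$

By (L3), $\Pr(E_1)\le\prod_{C\in\mathcal E}e^{-40\Lambda_C}$. To bound $\Pr(E_2)$, let $V$ be the union of the odd-numbered cells of $B$. A block of level at least $k$ has at least $m_k$ cells, so one of them misses $V$. A lower block either has a cell missing $V$ or lies in a single cell of $B$. By Lemma 6.2 b) and closedness, the words on the odd-numbered cells $D$ are independent with laws $\mu_D$ under $\mu^{\mathcal B'}$. The same holds under each $\mu_C$, for those $D$ that lie in $C$. Hence $\Pr(E_2)\le e^{-20m_k\Lambda_k}$.

Since $\Pr(E_1\cap E_2)\le\sqrt{\Pr(E_1)\Pr(E_2)}$, the norm is at most
$$e^{1/3+\Lambda_k-10m_k\Lambda_k}\prod_{C\in\mathcal N}(1+2e^{-4\Lambda_C})\le e^{-9m_k\Lambda_k}.\qquad\square$$

### 6.4 Steering the rate function

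For an interval $V$ and $R\in\{0,1/|V|,\dots,1\}$, put
$$F_{k,V}(R)=-\frac1{|V|}\log\mu_{k,V}\Big\{\sum_{i\in V}x_i=R|V|\Big\}.$$
An inequality holds *for coarse $V$* if, for every sufficiently large $j$, it holds for all hierarchies, all $V\in\mathcal P_j$ and all such $R$. Functions on $[0,1]$ are extended by $+\infty$ when conjugated.

**Lemma 6.5.** *Let $0<\varepsilon\le1$ and $a\ge3\varepsilon$. Let $J\ge\varepsilon$ be continuous and convex on $[0,1]$, with $J=\varepsilon$ near $p$. Suppose that levels $1,\dots,k_0$ $(k_0\ge0)$ satisfy (L1)–(L4), and that $|F_{k_0,V}-J|\le a$ for coarse $V$. Then one can add levels $k_0+1,\dots,k_1$, with $k_1>k_0$, preserving (L1)–(L4), so that:*

a) *$|F_{k_1,V}-J|\le3\varepsilon$ for coarse $V$.*

b) *For $k_0<k\le k_1$, every hierarchy, every $\theta$, and every interval $V$ that is a union of $k$-cells,*
$$\Big|\frac1{|V|}\log\sum_x\mu_{k,V}(x)e^{\theta\sum_ix_i}-J^*(\theta)\Big|\le a+\varepsilon+\frac{|\theta|}{|V|}.$$

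*Proof.*

*Step 1: Parameters.* Regard sites as $0$-cells, with $g_0=1$ and $m_0=\Lambda_0=0$. Under $\mu_{k_0,V}$, the odd-numbered $k_0$-cells are independent by Lemma 6.2, and so are the even-numbered ones. Hoeffding's lemma and the Cauchy–Schwarz inequality bound the centered moment generating function by $\exp(\theta^2g_{k_0}|V|)$. Hence, for coarse $V$,
$$F_{k_0,V}(R)\ge c(R-p)^2,\qquad c=\min(\varepsilon,1/(4g_{k_0})).$$
Choose $\delta>0$ such that $J=\varepsilon$ on $[p-3\delta,p+3\delta]\subset(0,1)$. Fix $\gamma>0$ with
$$34\gamma\le\varepsilon,\qquad700\gamma\le c\delta^2,\qquad32/\gamma\ge m_{k_0}.$$

We add the levels in *passes*, all using the same $c,\delta,\gamma$. Suppose that the last level so far is $k'$, and that for coarse $V$
$$|F_{k',V}-J|\le a',\qquad F_{k',V}(R)\ge c(R-p)^2-b,\tag{6.6}$$
where $3\varepsilon\le a'\le a$ and $0\le b<c\delta^2/2$. Choose $0<\eta\le\gamma/6$ with $b+2\eta<c\delta^2/2$. We show that one pass replaces $a'$ by $a'-\gamma/2$ and $b$ by $b+2\eta$, and that its levels satisfy b). Starting from $a'=a$ and $b=0$, finitely many passes then give a).

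*Step 2: The new levels.* Call the members of $\mathcal P_{j'}$ *tiles*. Here $\ell=2^{j'}\ge g_{k'}$ is chosen so large that (6.6) holds for tiles,
$$1/\ell<\delta,\qquad1+4\Lambda_{k'}\le\eta\ell,\qquad\log(4\ell+1)\le\eta\ell,$$
and $J$ varies by at most $\eta$ over distance $1/\ell$.

Put $m(j)=\lceil32w(2^{j+7})/\gamma\rceil$. Since $w$ is slow, $\sum_j1/m(j)=\infty$. The series still diverges after we discard the indices with $w(2^{j+7})>j^2$. For all large remaining indices, $m(j)\le\exp(4\gamma2^j)$. We can therefore choose finitely many of them, $j_k>j'$ for $k'<k\le k''$, such that
$$g_k=2^{j_k},\qquad m_k=m(j_k),\qquad\Lambda_k=4\gamma g_k$$
satisfy (L1) and $\sum_{k'<k\le k''}1/m_k\ge1$. Condition (L4) is immediate. Choose $0\le t_k\le1/m_k$ with $\sum_{k'<k\le k''}t_k=1$.

For a tile $Q$, write $F_Q=F_{k',Q}$, and let $R_Q$ be the mean of the word on $Q$. Call $Q$ *typical* if $|R_Q-p|\le\delta$. Put $h_Q=0$ for a typical tile. For any other tile, let $h_Q$ be $F_Q(R_Q)-J(R_Q)$ truncated to $[-\gamma,\gamma]$.

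Declare a word on a new cell rare if atypical tiles cover at least half of the cell. For a new $k$-block put
$$u_B=\frac{t_k}{m_k}\sum_{Q\subset B}|Q|h_Q$$
if all its cells carry rare words, and $u_B=0$ otherwise. Then (L2) holds.

*Step 3: Comparison with independent tiles.* Let $k'\le k\le k''$, and suppose that (L3) is known up to level $k$. Let the interval $V$ be a union of tiles and a union of $k$-cells. The sum of $u_B$ over the new blocks in $V$ of level at most $k$ has the form $\sum_Q|Q|\rho_Qh_Q$. Here $\rho_Q\in[0,1]$ is the sum of $t_l/m_l$ over those of these blocks that contain $Q$ and have only rare cells, $l$ being the level of the block. It depends on the word only through the *profile* $(R_Q)_Q$.

In the sum defining $\mu_{k,V}(x)$, freeze all new cells and factor out the weights of the new blocks. Then delete the old blocks that are not contained in a tile. What remains is $\prod_Q\mu_Q(x_Q)$. By Lemma 6.3, the error in the logarithm is at most $1+4\Lambda_{k'}$ per tile. Summing over words with a given profile, we get
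$$\Big|\log\mu_{k,V}(\text{profile})+\sum_Q|Q|\big(F_Q(R_Q)-\rho_Qh_Q\big)\Big|\le\eta|V|.\tag{6.7}$$
There are at most $e^{\eta|V|}$ profiles.

We always have $F_Q\ge0$, and (6.6) gives $F_Q(R_Q)\ge350\gamma$ on atypical tiles. So if $k<k''$ and $C$ is a $(k+1)$-cell, (6.7) yields
$$\mu_C(A_C)\le e^{-(175\gamma-\gamma-2\eta)|C|}\le e^{-160\gamma g_{k+1}}=e^{-40\Lambda_{k+1}}.$$
By induction, (L3) and (6.7) hold at all the new levels.

Next we choose a profile with a given overall mean $R$. Write $V=(0,N]$, and define $f$ with $f(0)=0$ and $f(N)=RN$ as follows. If $|R-p|\ge2\delta$, it is linear. Otherwise it has slope $p-2\delta$ followed by slope $p+2\delta$. Give the tile $(s,t]$ exactly $\lfloor f(t)\rfloor-\lfloor f(s)\rfloor$ ones. For this profile,
$$J(R_Q)\le J(R)+\eta\ \text{ for all }Q,\qquad\text{and at most one tile is typical.}\tag{6.8}$$
For every profile with mean $R$, convexity gives $\sum|Q|J(R_Q)\ge|V|J(R)$. Together with (6.6)–(6.8), this yields $|F_{k,V}-J|\le a'+\gamma+2\eta$. Summing over $R$ and passing from the grid to $[0,1]$ cost at most $2\eta+|\theta|/|V|$. This proves b).

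*Step 4: Blocks that are not triggered.* Now take $k=k''$. We claim that
$$\sum_Q|Q|(1-\rho_Q)\le16g_{k''}+34\sum_{Q\text{ typical}}|Q|.\tag{6.9}$$
Let $D$ run over the maximal members of the family of new cells in $V$ whose words are not rare. These cells are disjoint, and $\sum|D|\le2\sum_{Q\text{ typical}}|Q|$.

Level $l$ contributes its full weight $t_l$ to $\rho_Q$ unless $Q$ lies within $4m_lg_l$ of an end of $V$, or of some $D$ of level at least $l$. Therefore the left side of (6.9) is at most
$$\sum_{l}t_l\Big(8m_lg_l+\sum_{D\text{ of level}\ge l}(|D|+8m_lg_l)\Big)\le16g_{k''}+17\sum_D|D|.$$
Here we used $t_lm_l\le1$, $\sum t_l=1$ and $g_{l+1}\ge2g_l$. This proves (6.9).

*Step 5: End of the pass.* By (6.9), replacing every $\rho_Q$ by $1$ in (6.7) costs at most $34\gamma|Q|$ per typical tile, plus a constant independent of $V$.

On an atypical tile,
$$|F_Q(R_Q)-h_Q-J(R_Q)|\le a'-\gamma .$$
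On a typical tile $J(R_Q)=\varepsilon$, so
$$F_Q(R_Q)-h_Q-34\gamma\ge-\varepsilon\ge J(R_Q)-(a'-\gamma).$$
Summing over profiles and using convexity gives $F_{k'',V}\ge J-(a'-\gamma)-3\eta$ for coarse $V$.

The profile (6.8) gives $F_{k'',V}\le J+(a'-\gamma)+3\eta$ for coarse $V$, since its one possible typical tile contributes a bounded amount. As $3\eta\le\gamma/2$, the first half of (6.6) now holds with $a'-\gamma/2$.

Finally, $F_Q(R_Q)-\rho_Qh_Q$ lies between $F_Q(R_Q)$ and $J(R_Q)\ge c$. So it is at least $c(R_Q-p)^2-b$. By (6.7) and convexity, the second half of (6.6) holds with $b+2\eta$. $\square$

### 6.5 Proof of Theorem 2.2

*Step 1: The targets.* In a compact connected metric space, any two points are joined by finite chains with arbitrarily short steps. So there is a sequence $\chi_1,\chi_2,\dots$ in $\mathcal K$ with $\chi_{i+1}-\chi_i\to0$ and limit set $\mathcal K$. Interpolate linearly to obtain $\chi_s\in\mathcal C_p$ for real $s\ge1$, and put
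$$I_s(R)=\max_{|\theta|\le s}\{\theta R-\chi_s(\theta)\}\qquad(0\le R\le1).$$
This function is continuous, convex and nonnegative, and it vanishes at $p$. Moreover $I_s^*=\chi_s$ on $[-s,s]$, and $s\mapsto I_s$ is continuous in the supremum norm.

Choose $s_r\uparrow\infty$, passing through every positive integer, such that $\|I_{s_{r+1}}-I_{s_r}\|_\infty\to0$. Put $J_r=\max(I_{s_r},1/r)$. Then the limit set of $(J_r^*)$ is $\mathcal K$.

Apply Lemma 6.5 successively with $J=J_r$ and $\varepsilon=1/r$. For $r=1$, any large $a=a_1$ will do, because $F_{0,V}$ is uniformly bounded. For $r\ge2$ we may take
$$a_r=\frac3{r-1}+\|J_r-J_{r-1}\|_\infty\longrightarrow0 .$$
This defines all the levels, and $m_k\to\infty$.

*Step 2: The process and its limit set.* Given $n$, let $k=k(n)$ be the largest level with $(m_k-2)g_k\le n$, or $0$ if there is none. For an interval of length $n$, let $V$ be the union of the $k$-cells meeting it. Every block of level above $k$ has a cell disjoint from $V$. By Lemma 6.2 b), the marginal of $\mu_T$ on $V$ is $\mu_{k,V}$ for every interval $T\supset V$.

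Hence, as $T\uparrow\mathbb Z$, the measures $\mu_T$ converge to a probability measure $\mu_\tau$ on $\{0,1\}^{\mathbb Z}$. Let the law of $\mathbf X$ be the average of $\mu_\tau$ over the random hierarchy of Lemma 6.1. This process is stationary and has mean $p$.

Let $r(n)$ be the index of the application of Lemma 6.5 that created level $k(n)$. It is nondecreasing and takes every large value. We have $|V|-n\le8g_k\le8n/(m_k-2)=o(n)$. The bound in Lemma 6.5 b) is uniform in the hierarchy, so it survives averaging. Therefore
$$\varphi_n-J_{r(n)}^*\to0\quad\text{locally uniformly},$$
and $\mathcal K(\mathbf X)=\mathcal K$.

*Step 3: Mixing.* Fix $n\ge1$. Put $v=\lfloor n/2\rfloor$ and $G_k=[v-32g_k,v+32g_k]$. Start with all blocks in a large fixed interval $T$. Delete the $k$-blocks meeting $G_k$, one at a time, in decreasing order of $k$. There are at most $m_k+65\le2m_k$ of level $k$.

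Since the intervals $G_k$ increase, a block that contains a deleted lower block has already been deleted. So every intermediate family is closed.

If $128g_k\le n$, a deleted $k$-block has a cell that meets $G_k$. This cell lies in $[1,n-1]$ and meets no remaining higher block. By Lemma 6.2 a), the deletion leaves the marginal off $[1,n-1]$ unchanged.

For the other levels we use Lemma 6.4. By (L4), the marginal off $[1,n-1]$ changes in total by at most
$$\sum_{k:\,128g_k>n}2m_ke^{-9m_k\Lambda_k}\le e^{-nw(n)}\sum_k2m_ke^{-8m_k\Lambda_k}\le\tfrac13e^{-nw(n)}.$$

The final measure factorizes across $v+1/2$. Its left factor depends only on the left family of cuts in Lemma 6.1, and its right factor only on the right family. So its average over hierarchies is still a product measure.

Thus, for every $N$, the joint law of $(X_i)_{-N\le i\le0}$ and $(X_i)_{n\le i\le n+N}$ is within $\frac13e^{-nw(n)}$ of a product measure. It is therefore within $e^{-nw(n)}$ of the product of its own marginals. Letting $N\to\infty$ gives $\beta(n)\le e^{-nw(n)}$. $\square$

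### 6.6 Proof of Theorem 4.2

Use the maximum norm for $R$ and the $\ell^1$ norm for $\theta$. Take integer parts coordinatewise, and let $\pi$ have independent Bernoulli($p_i$) coordinates. Sections 6.1–6.3 do not depend on the finite alphabet. There are four further changes.

1. A word of length $N$ has $(N+1)^q$ possible means. In Lemma 6.5 we therefore require $q\log(4\ell+1)\le\eta\ell$.
2. In Step 1 of that lemma, apply Hoeffding's bound to a coordinate attaining $|R-p|$.
3. For (6.8) with $|R-p|<2\delta$, take as the two slopes the ends of a segment through $R$, both at distance $2\delta$ from $p$.
4. In Theorem 2.1, write $x$ as a convex combination of $q+1$ points realizing $f^{**}(x)$. Round the weights down to multiples of $1/M$ and give the remainder to a point with least $f$. This moves $x$ by at most $q/M$ and does not increase the cost.

The rest is unchanged. $\square$

## References

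[1] T. S. Han, An information-spectrum approach to large deviation theorems, arXiv:cs/0606104 (2006).

[2] W. Bryc and A. Dembo, Large deviations and strong mixing, *Ann. Inst. H. Poincaré Probab. Statist.* 32 (1996), 549–569.

[3] S. Orey and S. Pelikan, Large deviation principles for stationary processes, *Ann. Probab.* 16 (1988).

[4] W. Bryc and W. Smolenski, On the convergence of averages of mixing sequences, *J. Theoret. Probab.* 6 (1993).

[5] K. Borovkov, On necessary and sufficient conditions for the local large deviation principle, arXiv:2604.22257 (2026).

[6] J. Barral, Inverse problems in multifractal analysis of measures, *Ann. Sci. Éc. Norm. Supér.* 48 (2015).

[7] T. Kucherenko and A. Quas, Flexibility of the pressure function, *Comm. Math. Phys.* 395 (2022).

[8] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[9] J. M. Hammersley, Generalization of the fundamental theorem on subadditive functions, *Proc. Cambridge Philos. Soc.* 58 (1962), 235–238.

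[10] R. C. Bradley, A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails, *Probab. Theory Related Fields* 81 (1989), 1–10.

[11] J. Aaronson, D. Gilat, M. Keane and V. de Valk, An algebraic construction of a class of one-dependent processes, *Ann. Probab.* 17 (1989), 128–143.

[12] A. D. Scott and A. D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, *J. Stat. Phys.* 118 (2005), 1151–1261.

[13] F. Merlevède, M. Peligrad and E. Rio, Bernstein inequality and moderate deviations under strong mixing conditions, *IMS Collections* (2009), arXiv:1202.4777.

[14] A. E. Holroyd and T. M. Liggett, Finitely dependent coloring, *Forum Math. Pi* 4 (2016), e9.
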